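# SHARP BOUNDS ON THE RESIDUALS OF (NONCONVEX) REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual at the minimizers of a least-squares cost regularized by a nondecreasing potential of the differences of a signal or an image. Nikolova proved that it is bounded independently of the data when the potential has a bounded derivative. We determine when such a bound exists and how large it is. For local minimizers it exists if and only if the potential is Lipschitz. For global minimizers it exists if and only if the potential has bounded increments over unit intervals, provided that the observation operator is injective or the potential meets a mild growth condition. The best bound is then given, up to a constant factor, by a scalar minimization. For denoising on arbitrary graphs the optimal factor is $1+\sqrt2$. For concave potentials we find the set of all residuals of global minimizers exactly, and for denoising on graphs we describe it by cut inequalities within the factor $\log 5$.

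*Key words and phrases.* Image restoration, regularization, residual, nonconvex analysis, nonsmooth analysis, Potts model.

## 1. Introduction.

Suppose that data $y\in\mathbb R^q$ are noisy measurements of $Ax$, where $x\in\mathbb R^p$ is an unknown signal or image. A regularized least-squares estimate $\hat x$ is a local or global minimizer of

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\Phi(x),\qquad \Phi(x)=\sum_{i\in I}\varphi(\|G_ix\|).\tag{1}$$

Here $\beta>0$, the set $I$ is finite, $\|\cdot\|$ is the Euclidean norm, and the $G_i$ are matrices with $p$ columns, which we stack into a matrix $G$. One standard choice for $G_ix$ is the discrete gradient at pixel $i$. Another is given by *differences on a graph*: $I\neq\emptyset$ is the edge set of a simple graph on $\{1,\dots,p\}$ with maximum degree $\Delta$, and $G_ix=x[n]-x[j]$ for $i=\{n,j\}$.

The residual $r=y-A\hat x$ is the part of the data that the method discards as noise. Nikolova [10, Theorem 3.1] considered $\operatorname{rank}A=q$ and $\ker A\cap\ker G=\{0\}$. Under smoothness assumptions on $\varphi$, she proved that every local minimizer satisfies

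$$\|y-A\hat x\|_\infty\le\frac\beta2\,\|\varphi'\|_\infty\,\|(AA^T)^{-1}A\|_\infty\,\|G\|_1,\tag{2}$$

where the matrix norms are the induced ones. This result needs a bounded derivative, does not distinguish global from local minimizers, and comes with no lower bound.

Our only standing assumption on the potential function (PF) is the following.

**H1.** $\varphi:\mathbb R_+\to\mathbb R_+$ is nondecreasing and lower semicontinuous, $\varphi(0)=0$ and $\varphi\not\equiv0$.

Some statements use one of two further conditions.

**H2.** For some $m\ge1$, the function $\varphi(t)/t^m$ is nonincreasing on $(0,\infty)$.

**H3.** $\varphi$ is concave on $\mathbb R_+$, possibly with a jump at $0$.

All PFs in Table 1 satisfy H2 with $m=2$. Those that are nonsmooth at zero, (f3) and (f8)–(f11), satisfy H3. We put

$$\omega(t)=\sup_{s\ge0}\big(\varphi(s+t)-\varphi(s)\big),\qquad L=\sup_{t>0}\frac{\omega(t)}t,\qquad \lambda=\inf_{t>0}\frac{t^2+\beta\omega(t)}{2t}.\tag{3}$$

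Thus $L\in(0,\infty]$ is the Lipschitz constant of $\varphi$. Since $\omega$ is nondecreasing and subadditive, $\lambda$ is finite exactly when $\omega(1)$ is.

Let $\mathcal R_{\rm loc}$ and $\mathcal R_{\rm glob}$ be the sets of residuals of all local and all global minimizers, as $y$ ranges over $\mathbb R^q$. We measure them by

$$\rho_{\rm loc}=\sup_{r\in\mathcal R_{\rm loc}}\|A^Tr\|_\infty,\qquad \rho_{\rm glob}=\sup_{r\in\mathcal R_{\rm glob}}\|A^Tr\|_\infty.\tag{4}$$

If $\operatorname{rank}A=q$, then $\|A^Tr\|_\infty$ is a norm and $\|r\|_\infty\le\|(AA^T)^{-1}A\|_\infty\|A^Tr\|_\infty$. If $A$ is the identity, the numbers (4) are the best possible bounds on $\|y-\hat x\|_\infty$. Both numbers vanish, by (7) below, unless

$$\ker A+\ker G\ne\mathbb R^p.\tag{5}$$

| PF | $\rho_{\rm loc}$ | $\rho_{\rm glob}$ |
|---|---|---|
| (f1) $t^\alpha$, $1<\alpha\le2$ | $\infty$ | $\infty$ |
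| (f2) $\sqrt{\alpha+t^2}-\sqrt\alpha$; (f3) $t$ | $\beta$ | $\beta$ |
| (f4) $\min\{\alpha t^2,1\}$; (f5) $\frac{\alpha t^2}{1+\alpha t^2}$; (f7) $1-e^{-\alpha t^2}$; (f9) $\frac{\alpha t}{1+\alpha t}$ | $\beta$ | $\sqrt\beta$ |
| (f6) $\log(1+\alpha t^2)$; (f10) $\log(1+\alpha t)$ | $\beta$ | $\sqrt{\beta\log\beta}$ |
| (f8) $t^\alpha$, $0<\alpha<1$ | $\infty$ | $\beta^{1/(2-\alpha)}$ |
| (f11) $1$ for $t>0$ (Potts) | $\infty$ | $\sqrt\beta$ |

TABLE 1. The PFs of [10], with the exact orders of the best bounds as $\beta\to\infty$, for any fixed $A$ and $G$ satisfying (5).

Our aim is to show that $\rho_{\rm loc}$ is comparable to $\beta L$ and $\rho_{\rm glob}$ to $\lambda$, and to describe the whole set $\mathcal R_{\rm glob}$ under H3.

For total variation, the residuals form a ball of a dual norm, as shown by Meyer [9]; see also [11]. Nearly attained $\ell_\infty$ bounds for smooth convex approximations of the $\ell_1$-TV model are given in [2]. Without convexity, the closest results we know are upper bounds. Zhang and Zhang [12] bound $\|A^Tr\|_\infty$ at global minimizers for separable subadditive penalties. Boysen et al. [4, Lemma A.3] bound interval means of the residual in the one-dimensional Potts model. Our upper bounds use the same comparison argument as these works and [10]. The main contribution lies in the converse statements, which show that the conditions are necessary and that the bounds are attained, exactly or within explicit factors.

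**Content of the paper.** Section 2 treats local minimizers and answers a question of [10] on the mean of the restored data. Section 3 gives two-sided bounds for global minimizers. Section 4 describes the set of residuals for concave PFs. Section 5 concludes, and two lemmas are proved in the appendix.

## 2. The residuals of local minimizers.

For any $\hat x,v\in\mathbb R^p$ and $r=y-A\hat x$,

$$\mathcal F_y(\hat x+v)-\mathcal F_y(\hat x)=\|Av\|^2-2\langle r,Av\rangle+\beta\big(\Phi(\hat x+v)-\Phi(\hat x)\big).\tag{6}$$

By H1 and the triangle inequality, $\Phi(\hat x+v)-\Phi(\hat x)\le\sum_i\omega(\|G_iv\|)$. Replacing $v$ by $\pm tv$ gives

$$2t\,|\langle r,Av\rangle|\le t^2\|Av\|^2+\beta\sum_{i\in I}\omega(t\|G_iv\|).\tag{7}$$

This holds for small $t>0$ if $\hat x$ is a local minimizer, and for all $t>0$ if it is a global one. In particular every residual is orthogonal to $A(\ker G)$.

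We write $e_n$ for the canonical basis vectors, and

$$\mathrm{TV}(v)=\sum_i\|G_iv\|,\qquad N(v)=\max_i\|G_iv\|.$$

Under (5), some nonzero vector is orthogonal to $\ker A+\ker G$. It has the form $A^Tr_0$. Since $N$ is a norm on $\mathbb R^p/\ker G$, we can scale $r_0$ so that

$$A^Tr_0\ne0,\qquad|\langle r_0,Ax\rangle|\le N(x)\quad\forall x\in\mathbb R^p.\tag{8}$$

### 2.1. Two-sided bounds.

**Theorem 2.1.** *Let $\varphi$ satisfy H1.*

*(i) If $L<\infty$ and $r\in\mathcal R_{\rm loc}$, then $2|\langle r,Av\rangle|\le\beta L\,\mathrm{TV}(v)$ for all $v$.*

*(ii) If $0<M<L$ and $2|\langle r,Av\rangle|\le\beta M\,N(v)$ for all $v$, then $r\in\mathcal R_{\rm loc}$.*

*(iii) Under (5) there are $c,C>0$, depending only on $A$ and the $G_i$, such that $c\beta L\le\rho_{\rm loc}\le C\beta L$. Hence $\rho_{\rm loc}$ is finite if and only if $\varphi$ is Lipschitz.*

*(iv) For injective $A$ and differences on a graph, $\rho_{\rm loc}=\beta\Delta L/2$.*

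**Remark 1.** Since $\mathrm{TV}(e_n)\le\|G\|_1$, statement (i) contains (2) without any smoothness assumption. Statement (iii) rules out every bound of this kind for (f8) and (f11), although the discussion in [10, Section 3] excludes only (f1).

*Proof of Theorem 2.1.* Statement (i) follows by dividing (7) by $t$ and letting $t\to0$. For the rest, given $0<M<L$, fix $0\le t_0<t_1$ with

$$\varphi(t_1)-\varphi(t_0)>M(t_1-t_0).$$

*Statement (ii).* The function $J(x)=\beta\Phi(x)-2\langle r,Ax\rangle$ is lower semicontinuous and invariant under translations by $\ker G$. It therefore attains its minimum over $\{N\le t_1\}$ at some $\hat x$.

Suppose that $N(\hat x)=t_1$ and put $x'=(t_0/t_1)\hat x$. Passing from $\hat x$ to $x'$ increases no term of $\Phi$, and one term drops from $\varphi(t_1)$ to $\varphi(t_0)$. As $N(\hat x-x')=t_1-t_0$,

$$J(\hat x)-J(x')\ge\beta\big(\varphi(t_1)-\varphi(t_0)\big)-\beta M(t_1-t_0)>0,$$

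a contradiction. So $N(\hat x)<t_1$, and $\hat x$ is a local minimizer of $J$ on $\mathbb R^p$. For $y=A\hat x+r$, the right side of (6) equals $\|Av\|^2+J(\hat x+v)-J(\hat x)$. Hence $\hat x$ is a local minimizer of $\mathcal F_y$ with residual $r$.

*Statement (iii).* By (i) we can take $C=\frac12\max_n\mathrm{TV}(e_n)$. By (ii) and (8), $\frac12\beta Mr_0\in\mathcal R_{\rm loc}$ whenever $0<M<L$, so we can take $c=\frac12\|A^Tr_0\|_\infty$.

*Statement (iv).* The upper bound is (i) with $v=e_n$. For the lower bound, let $t$ minimize $\varphi(\tau)-M\tau$ over $[0,t_1]$. Then $t<t_1$, and $\varphi(|z|)-\varphi(t)\ge M(z-t)$ whenever $|z|\le t_1$.

Take a vertex $n$ of degree $\Delta$, and put $\hat x=te_n$ and $g=\sum_{j\sim n}(e_n-e_j)$, where $j\sim n$ runs over the neighbors of $n$. For small $v$ we get $\Phi(\hat x+v)-\Phi(\hat x)\ge M\langle g,v\rangle$. Since $A^T$ is onto, there is $r$ with $2A^Tr=\beta Mg$. By (6), $\hat x$ is a local minimizer for $y=A\hat x+r$, and $(A^Tr)[n]=\beta M\Delta/2$. Let $M\uparrow L$. $\square$

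### 2.2. The mean of the restored data.

A necessary and sufficient condition for $A\hat x$ to have the same mean as $y$ is left open in [10, Section 2.3]. Let $\mathbb 1$ denote the vector of ones.

**Corollary 2.2.** *Under H1, $\mathbb 1^TA\hat x=\mathbb 1^Ty$ holds for all $y$ and all local minimizers $\hat x$ of $\mathcal F_y$ if and only if $\mathbb 1\in A(\ker G)$.*

*Proof.* The set $\mathcal R_{\rm loc}$ lies in $(A(\ker G))^\perp$. By Theorem 2.1(ii) it contains all sufficiently small vectors of that subspace. So its orthogonal complement is $A(\ker G)$. $\square$

## 3. The residuals of global minimizers.

For $v\in\mathbb R^p$ define

$$h(v)=\sup_{r\in\mathcal R_{\rm glob}}|\langle r,Av\rangle|,\qquad b(v)=\inf_{t>0}\frac{t^2\|Av\|^2+\beta\sum_i\omega(t\|G_iv\|)}{2t}.\tag{9}$$

Both functions are even and positively homogeneous. Moreover $\rho_{\rm glob}=\max_nh(e_n)$ and $h(v)\le\|v\|_1\,\rho_{\rm glob}$.

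### 3.1. General operators.

**Theorem 3.1.** *Let $\varphi$ satisfy H1.*

*(i) For every $v$ we have $h(v)\le b(v)$.*

*(ii) Let $A$ be injective, $A^+=(A^TA)^{-1}A^T$ and $Gv\ne0$. Let $k$ be the number of distinct nonzero values among the $\|G_iv\|$. Then*

$$b(v)\le\big(k+2\chi\sqrt k\big)\,h(v),\qquad\text{where }\ \chi=\|Av\|\max_{i:\,G_iv\ne0}\frac{\|G_iA^+\|_2}{\|G_iv\|}.$$

*(iii) Assume (5), and that $A$ is injective or H2 holds. There are $c,C>0$, depending only on $A$ and the $G_i$ (and on $m$ in the second case), such that*

$$c\lambda\le\rho_{\rm glob}\le C\lambda.$$

*Hence $\rho_{\rm glob}$ is finite if and only if $\sup_{s\ge0}\big(\varphi(s+1)-\varphi(s)\big)<\infty$.*

**Remark 2** (Comparison with (2))**.** If $\operatorname{rank}A=q$, every global minimizer satisfies

$$\|y-A\hat x\|_\infty\le\|(AA^T)^{-1}A\|_\infty\,\max_nb(e_n).$$

This is never worse than (2), because $b(e_n)\le\frac\beta2L\|G\|_1$. In the last five rows of Table 1, $\omega(t)$ is comparable for $t>0$ to $t$, $\min\{t,1\}$, $\log(1+t)$, $t^\alpha$ and $1$, respectively. Minimizing in (3) gives the last column. So for every nonconvex PF in the table, (2) either does not apply or has the wrong order in $\beta$ for global minimizers.

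**Remark 3** (Images)**.** For differences on a graph and $v=e_n$, the factor in (ii) is at most $1+2\sqrt2\,\|A\|_2\|A^+\|_2$. For denoising with the forward-difference gradient and an interior pixel $n$, we have $k=2$ and $\chi=\sqrt3$, so the factor is below $7$ whatever the size of the image.

**Remark 4.** Statement (iii) can fail if $A$ is not injective and H2 is dropped. Let $Z=\{0\}\cup\bigcup_{j\in\mathbb Z}[4^j,2\cdot4^j]$ and $\varphi(t)=\min\{z\in Z:z\ge t\}$. This PF satisfies H1 and has unbounded jumps, so $\lambda=\infty$. Take $A=(1\ \ 1)$ and $G_ix=x[i]$ for $i=1,2$. We have $\varphi(t)\ge t$ with equality on $Z$, and for each $t\ge0$ either $t$ or $t/2$ lies in $Z$. Hence $\min\{\Phi(x):Ax=z\}=|z|$. So $A\hat x$ minimizes $(z-y)^2+\beta|z|$, and $\rho_{\rm glob}\le\beta/2$.

The lower bounds rest on two lemmas, proved in the appendix. The first turns a bound on the residuals into a Lipschitz estimate for the optimal value $V(y)=\inf_x\mathcal F_y(x)$. The second transfers such an estimate to the PF.

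**Lemma 3.2.** *Under H1, $\mathcal F_y$ has a global minimizer for every $y$. If $h(v)<\infty$, then $V(y+\tau Av)\le V(y)+2\tau h(v)$ for all $y$ and all $\tau\ge0$.*

**Lemma 3.3.** *Let $\psi:\mathbb R_+\to\mathbb R_+$ be nondecreasing and lower semicontinuous, let $\kappa>0$ and $h\ge0$, and put*

$$W(\delta)=\min_{0\le\tau\le\delta}\Big\{\frac{(\delta-\tau)^2}\kappa+\psi(\tau)\Big\}.$$

*(i) If $W(\delta)\le\psi(s)+2h(\delta-s)$ whenever $0\le s\le\delta$, then $\psi(s+t)-\psi(s)\le2ht+4\kappa h^2$ for all $s,t\ge0$.*

*(ii) If $W(\delta)\le\psi(s)+2h(\delta-s)-\kappa h^2$ whenever $0\le s\le\delta-\kappa h$, then $\psi(s+t)-\psi(s)\le2ht+\kappa h^2$ for all $s,t\ge0$.*

*Proof of Theorem 3.1.* Statement (i) is (7).

*Statement (ii).* We may assume that $h=h(v)$ is finite. Put $\psi(\tau)=\beta\Phi(\tau v)$ and $\kappa=\chi^2/\|Av\|^2$. Let $\delta\ge0$ and $x\in\mathbb R^p$, and set $D=\sqrt\kappa\,\|A(x-\delta v)\|$. If $G_iv\ne0$, then

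$$\|G_ix\|\ge\delta\|G_iv\|-\|G_iA^+\|_2\,\|A(x-\delta v)\|\ge(\delta-D)\|G_iv\|.$$

With $\tau=\max\{\delta-D,0\}$ this yields $\mathcal F_{\delta Av}(x)\ge D^2/\kappa+\psi(\tau)\ge W(\delta)$. By Lemma 3.2, for $0\le s\le\delta$,

$$W(\delta)\le V(\delta Av)\le V(sAv)+2h(\delta-s)\le\psi(s)+2h(\delta-s).$$

Lemma 3.3(i) now gives $\psi(s+t)-\psi(s)\le2ht+4\kappa h^2$.

All terms of $\psi$ are nondecreasing. Keep only those with $\|G_iv\|$ equal to a given $g>0$, and take the supremum over $s$. This gives $\beta\sum_{i:\|G_iv\|=g}\omega(tg)\le2ht+4\kappa h^2$. Summing over the $k$ values of $g$, we obtain

$$b(v)\le\inf_{t>0}\Big(\frac t2\|Av\|^2+kh+\frac{2k\kappa h^2}t\Big)=\big(k+2\chi\sqrt k\big)h.$$

*Statement (iii).* Choose $\varepsilon>0$ such that $\varepsilon\|Ae_n\|\le1$ and $\varepsilon N(e_n)\le1$ for all $n$. Then $b(\varepsilon e_n)\le|I|\lambda$, and (i) gives $\rho_{\rm glob}\le|I|\lambda/\varepsilon$.

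If $A$ is injective, choose $v$ with $\|Av\|\ge1$ and $N(v)\ge1$. Then $\lambda\le b(v)$, and the lower bound follows from (ii).

Suppose instead that H2 holds. Take $r_0$ as in (8) and $v$ with $\langle r_0,Av\rangle=1$. Put $\kappa=\|r_0\|^2$ and $h=h(v)$, which we may assume finite. Given $t>0$, let $\delta=2t+8\kappa h$, let $\hat x$ be a global minimizer of $\mathcal F_{\delta Av}$, and put $z=\langle r_0,A\hat x\rangle$. By the Cauchy–Schwarz inequality, (8), Lemma 3.2 and $V(0)=0$,

$$\frac{(\delta-z)^2}\kappa+\beta\varphi(|z|)\le V(\delta Av)\le2h\delta.$$

If $z<\delta/2$, this forces $\delta<8\kappa h$, which is false. So $z\ge\delta/2\ge t$, and

$$\beta\varphi(t)\le4ht+16\kappa h^2\qquad\forall t>0.$$

For $s\ge0$ and $\sigma=s+t$, H2 gives $\varphi(s)\ge(1-t/\sigma)^m\varphi(\sigma)\ge(1-mt/\sigma)\varphi(\sigma)$. Therefore

$$\beta\big(\varphi(s+t)-\varphi(s)\big)\le\frac{mt}\sigma\big(4h\sigma+16\kappa h^2\big)\le m\big(4ht+16\kappa h^2\big).$$

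Inserting this in (3) gives $\lambda\le(2m+4\sqrt{m\kappa})\,h\le(2m+4\sqrt{m\kappa})\,\|v\|_1\,\rho_{\rm glob}$. $\square$

### 3.2. Denoising on graphs.

Here the optimal universal factor can be found.

**Theorem 3.4.** *Let $A$ be the identity, let $G$ consist of differences on a graph, and let $\varphi$ satisfy H1. Then*

$$\frac B{1+\sqrt{1+1/\Delta}}\le\rho_{\rm glob}\le B,\qquad\text{where }\ B=\inf_{t>0}\frac{t^2+\beta\Delta\,\omega(t)}{2t}.$$

*In particular $B/(1+\sqrt2)\le\rho_{\rm glob}\le B$ for all graphs and all PFs, and neither of these two constants can be improved.*

**Remark 5.** For images with four neighbors per pixel the factor is below $2.12$. The upper bound uses (7) only with $v=e_n$. It therefore holds for every $\hat x$ that cannot be improved by changing a single pixel.

*Proof of Theorem 3.4.* The upper bound is Theorem 3.1(i).

*Lower bound.* Let $n$ have degree $\Delta$ and assume that $h=h(e_n)$ is finite. Put

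$$\psi=\beta\Delta\varphi,\qquad u=e_n-\frac1\Delta\sum_{j\sim n}e_j,\qquad\kappa=\|u\|^2=1+\frac1\Delta.$$

For $\delta\ge\kappa h$ consider the data $y=(\delta-\kappa h)e_n+hu$. They satisfy $y[n]-y[j]=\delta$ for all $j\sim n$. For every $w\in\mathbb R^p$, the Cauchy–Schwarz inequality gives

$$\sum_{j\sim n}(w[n]-w[j])^2\le(\Delta+1)\sum_{j\sim n}\Big(\frac{w[n]^2}\Delta+w[j]^2\Big)\le\kappa\Delta\|w\|^2.$$

Apply this to $w=x-y$ and write $z_j=x[n]-x[j]$. Then

$$\mathcal F_y(x)\ge\frac1\Delta\sum_{j\sim n}\Big(\frac{(\delta-z_j)^2}\kappa+\psi(|z_j|)\Big)\ge W(\delta),$$

because projecting $z_j$ onto $[0,\delta]$ increases neither term. So $V(y)\ge W(\delta)$.

On the other hand, for $0\le s\le\delta-\kappa h$, Lemma 3.2 gives

$$V(y)\le\mathcal F_{se_n+hu}(se_n)+2h(\delta-\kappa h-s)=\psi(s)+2h(\delta-s)-\kappa h^2.$$

By Lemma 3.3(ii), $\beta\Delta\,\omega(t)\le2ht+\kappa h^2$. Hence

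$$B\le\inf_{t>0}\Big(\frac t2+h+\frac{\kappa h^2}{2t}\Big)=(1+\sqrt\kappa)\,h\le(1+\sqrt\kappa)\,\rho_{\rm glob}.$$

*Optimality.* For $\varphi(t)=t$ all local minimizers are global, so $\rho_{\rm glob}=\beta\Delta/2=B$ by Theorem 2.1(iv).

Now take two vertices joined by an edge and $\beta=1$. Let $\varphi(t)=2t$ for $t\le2$ and $\varphi(t)=6$ for $t>2$. Then $\omega(t)=\min\{2t+2,6\}$ for $t>0$, so $B=\min\{1+\sqrt2,\sqrt6\}=1+\sqrt2$.

By symmetry assume $\delta=y[1]-y[2]\ge0$. At a global minimizer, $z=\hat x[1]-\hat x[2]$ minimizes $(\delta-z)^2/2+\varphi(|z|)$. Hence $0\le z\le\delta$ and $\|r\|_\infty=(\delta-z)/2$. Suppose that $\delta-z>2$. If $z<2$, a small increase of $z$ lowers the cost. If $z\ge2$, replacing $z$ by $\delta$ saves more than $2$ and adds at most $2$. Both cases are impossible, so $\rho_{\rm glob}\le1=B/(1+\sqrt2)$. $\square$

## 4. The set of residuals for concave regularization.

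Under H1 and H3 the PF is subadditive, $\omega=\varphi$, and $L=\lim_{t\downarrow0}\varphi(t)/t$.

### 4.1. Exact bounds.

**Theorem 4.1.** *Let $\varphi$ satisfy H1 and H3.*

*(i) For all $A$ and $G$, the set $\mathcal R_{\rm glob}$ is closed and convex, and*

$$\mathcal R_{\rm glob}=\{r:|\langle r,Av\rangle|\le b(v)\ \ \forall v\}=\{r:0\text{ is a global minimizer of }\mathcal F_r\}.$$

*(ii) Let $\operatorname{rank}A=q$. Then, with the infimum taken over finite families $(v_j)$,*

$$\max_{r\in\mathcal R_{\rm glob}}|r[n]|=\inf\Big\{\sum_jb(v_j):\sum_jAv_j=e_n\Big\}.$$

*If $L<\infty$, we also have $\sup_{r\in\mathcal R_{\rm loc}}|r[n]|=\frac{\beta L}2\inf\{\mathrm{TV}(v):Av=e_n\}$.*

*(iii) Let $A$ be the identity and let $G$ consist of differences on a $\Delta$-regular, $\Delta$-edge-connected graph. Then*

$$\rho_{\rm glob}=\inf_{t>0}\frac{(1-1/p)\,t^2+\beta\Delta\varphi(t)}{2t}.$$

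**Remark 6.** Statement (i) extends the description of [9] to nonconvex PFs. Statement (ii) gives the exact best replacement for the right side of (2). A connected vertex-transitive graph of degree $\Delta$ is $\Delta$-edge-connected [7, Chapter 3], so (iii) covers periodic images. For the Potts model with four neighbors, the best bound on $\|y-\hat x\|_\infty$ is exactly $2\sqrt{\beta(1-1/p)}$.

*Proof of Theorem 4.1.*

*Statement (i).* Since $\omega=\varphi$, each of the two sets on the right is defined by the linear inequalities

$$2\langle r,Av\rangle\le\|Av\|^2+\beta\Phi(v)\qquad\forall v\in\mathbb R^p.\tag{10}$$

Every $r\in\mathcal R_{\rm glob}$ satisfies them by (7). Conversely, if $r$ satisfies them, it is the residual of the global minimizer $0$ for the data $y=r$.

*Statement (ii).* The function $\bar b(z)=\inf\{\sum_jb(v_j):\sum_jAv_j=z\}$ is a seminorm on $\mathbb R^q$. By (i), $\mathcal R_{\rm glob}$ is the set of linear forms dominated by $\bar b$. The Hahn–Banach theorem gives the first formula.

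In the second formula, the upper bound is Theorem 2.1(i). Let $0<M<L$, so that $\varphi(t)\ge Mt$ for small $t$. If $2|\langle r,Av\rangle|\le\beta M\,\mathrm{TV}(v)$ for all $v$, then $0$ is a local minimizer of $\mathcal F_r$ by (6), so $r\in\mathcal R_{\rm loc}$. Apply the Hahn–Banach theorem to the seminorm $z\mapsto\inf\{\mathrm{TV}(v):Av=z\}$ and let $M\uparrow L$.

*Statement (iii).* Let $v=e_n-\mathbb 1/p$ and $a=\|v\|^2=1-1/p$. The claimed value is $b(v)$. Residuals are orthogonal to $\mathbb 1$, so $|r[n]|=|\langle r,v\rangle|\le b(v)$.

The vector $r^*=b(v)v/a$ has $r^*[n]=b(v)$, and it remains to check (10) for it. Given $w\in\mathbb R^p$, put $t=\langle v,w\rangle/a$. Then $\|w\|^2\ge at^2$. Also $t$ equals $w[n]$ minus the mean of the other entries, so $|w[n]-w[j]|\ge|t|$ for some $j\neq n$. By Menger's theorem, $n$ and $j$ are joined by $\Delta$ edge-disjoint paths. Subadditivity along each path gives $\Phi(w)\ge\Delta\varphi(|t|)$. Therefore

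$$2\langle r^*,w\rangle=2t\,b(v)\le at^2+\beta\Delta\varphi(|t|)\le\|w\|^2+\beta\Phi(w).\qquad\square$$

### 4.2. Description by cuts.

Let $A$ be the identity and let $G$ consist of differences on a graph. For a set $S$ of vertices, let $\partial S$ be the set of edges with exactly one end in $S$, and put $r(S)=\sum_{n\in S}r[n]$. Consider the polytope

$$\mathcal P=\big\{r:|r(S)|\le b(\mathbb 1_S)\ \ \forall S\big\},\qquad b(\mathbb 1_S)=\inf_{t>0}\frac{|S|\,t^2+\beta|\partial S|\,\varphi(t)}{2t}.$$

For $\varphi(t)=t$, the coarea formula gives $\mathcal R_{\rm glob}=\mathcal P$. That formula fails for nonconvex PFs, but its consequence survives up to a universal factor.

**Theorem 4.2.** *For every graph, every $\beta>0$ and every $\varphi$ satisfying H1 and H3,*

$$\frac1{\log5}\,\mathcal P\subset\mathcal R_{\rm glob}\subset\mathcal P.$$

*The constant $\log5<1.61$ cannot be replaced by a number smaller than $\sqrt2$.*

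**Remark 7.** The theorem determines the best data-independent bound in every norm at once, within the factor $1.61$. The proof replaces level sets by bands whose endpoints have a fixed ratio. This device is akin to Maz'ya's truncation method [8] and to rounding by random intervals in metric labeling [5]. For the Potts model, a related comparison between changes on a single set and arbitrary changes underlies the approximation guarantee of [3].

*Proof of Theorem 4.2.* The second inclusion is Theorem 3.1(i). Let $r\in\mathcal P$. For all $S$ and all real $t$,

$$2t\,r(S)\le t^2|S|+\beta\varphi(|t|)\,|\partial S|.\tag{11}$$

Put $T_a=\{t:\frac12\le t/a\le\frac52\}$ for $a\ne0$, and $T_0=\emptyset$. For the measure $d\mu=dt/(2|t|)$ on $\mathbb R\setminus\{0\}$ we have

$$\int_{T_a}t\,d\mu=a,\qquad\int_{T_a}t^2\,d\mu=\frac32a^2,\qquad\mu(T_a)\le\frac12\log5.\tag{12}$$

Let $d=|a-a'|>0$ and let $E$ be the symmetric difference of $T_a$ and $T_{a'}$. Its Lebesgue measure is at most $\frac12d+\frac52d$ if $aa'>0$, and equals $2d$ otherwise. Hence $\int_E|t|\,d\mu\le\frac32d$. Also $\mu(E)\le\log5$.

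As $\varphi$ is concave and nondecreasing, there are $c_0,c_1\ge0$ such that $\varphi(t)\le c_0+c_1t$ on $\mathbb R_+$, with equality at $t=d$. Since $\frac32<\log5$,

$$\int_E\varphi(|t|)\,d\mu\le c_0\log5+\tfrac32c_1d\le(\log5)\,\varphi(|a-a'|).\tag{13}$$

The resulting inequality is trivial when $a=a'$.

Given $v\in\mathbb R^p$, put $S_t=\{n:t\in T_{v[n]}\}$. An edge $\{n,j\}$ belongs to $\partial S_t$ exactly when $t$ lies in the symmetric difference of $T_{v[n]}$ and $T_{v[j]}$. Apply (11) to $S_t$ and integrate against $\mu$. By (12) and (13),

$$2\langle r,v\rangle\le\tfrac32\|v\|^2+(\log5)\,\beta\Phi(v).$$

So $r/\log5$ satisfies (10) and lies in $\mathcal R_{\rm glob}$.

Finally take two vertices joined by an edge, the Potts PF and $\beta=1$. Then $(1,-1)\in\mathcal P$. If $r=(c,-c)\in\mathcal R_{\rm glob}$, Theorem 4.1(i) gives $2c^2=\mathcal F_r(0)\le\mathcal F_r(r)\le1$. Hence the constant is at least $\sqrt2$. $\square$

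For power PFs on images it is enough to test squares. Consider the $2^K\times2^K$ grid with four neighbors and free boundary. Let $\varphi(t)=t^\alpha$ with $0\le\alpha<1$, where $\alpha=0$ stands for the Potts PF. Put

$$\theta=\frac1{2-\alpha},\qquad\|r\|_*=\max_Q\ \ell(Q)^{\theta-2}\,|r(Q)|,$$

where $Q$ ranges over the dyadic squares and $\ell(Q)$ is the side of $Q$ in pixels.

**Corollary 4.3.** *For every $K$ and every $r$ with $\mathbb 1^Tr=0$,*

$$\|r\|_*\le\frac{1-\alpha}{40}\,\beta^\theta\quad\Longrightarrow\quad r\in\mathcal R_{\rm glob}\quad\Longrightarrow\quad\|r\|_*\le(4\beta)^\theta.$$

**Remark 8.** The norm $\|\cdot\|_*$ is a discrete Besov norm of type $B^{-\theta}_{\infty,\infty}$. Besov norms of negative order were proposed as models of texture in [9, 6]. The corollary shows that, uniformly in the image size, this norm plays for (f8) and (f11) the role that Meyer's norm plays for total variation.

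*Proof of Corollary 4.3.* Rescaling $t$ gives

$$b(\mathbb 1_S)=c_\alpha|S|^{1-\theta}(\beta|\partial S|)^\theta,\qquad c_\alpha=\inf_{t>0}\tfrac12(t+t^{\alpha-1})\in[\tfrac12,1].$$

The second implication follows from $|\partial Q|\le4\ell(Q)$.

For the first we use a standard interpolation argument. Let $\Pi_j$ be the operator that averages over dyadic squares of side $2^j$. Let $S$ be a nonempty proper subset of the grid and $f=\mathbb 1_S$. Since $\Pi_Kr=0$,

$$r(S)=\sum_{j=0}^{K-1}\langle\Pi_jr,\ f-\Pi_{j+1}f\rangle,\qquad\|\Pi_jr\|_\infty\le2^{-j\theta}\|r\|_*.$$

On a path of $\ell$ vertices, a unit step is at $\ell_1$ distance at most $\ell/2$ from its mean. Summing over steps, any function is within $\ell/2$ times its total variation of its mean. Averaging along rows and then along columns gives $\|f-\Pi_{j+1}f\|_1\le2^j|\partial S|$. We also have $\|f-\Pi_{j+1}f\|_1\le2|S|$.

Use the first estimate when $2^j\le2|S|/|\partial S|$ and the second otherwise. Summing the two geometric series gives

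$$|r(S)|\le\|r\|_*\,(2|S|)^{1-\theta}|\partial S|^\theta\Big(\frac1{1-2^{\theta-1}}+\frac1{1-2^{-\theta}}\Big)\le\frac{12}{1-\alpha}\,\|r\|_*\,|S|^{1-\theta}|\partial S|^\theta.$$

Here we used $1-2^{-x}\ge x/2$ on $[0,1]$, $\theta(1-\theta)\ge(1-\alpha)/4$ and $2^{1-\theta}\le\sqrt2$. The hypothesis now yields $|r(S)|\le0.6\,b(\mathbb 1_S)\le b(\mathbb 1_S)/\log5$. For the empty set and the whole grid, $r(S)=0$. So $r\in\mathcal R_{\rm glob}$ by Theorem 4.2. $\square$

## 5. Conclusion.

The residuals of local minimizers are governed by the Lipschitz constant of the PF. Those of global minimizers are governed by its modulus of continuity at a scale fixed by $\beta$. For all the nonconvex PFs of Table 1, the second bound has a smaller order than the first. For concave PFs the best bounds are known exactly. For general PFs we have determined $\rho_{\rm glob}$ only up to a constant factor. The best constant in Theorem 4.2, which lies between $\sqrt2$ and $\log5$, remains to be found.

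## 6. Appendix.

*Proof of Lemma 3.2.* Existence follows from a standard recession argument, as in [1]. Among the minimizers of $\mathcal F_y$ over the closed ball of radius $j$, let $x_j$ have the smallest norm. It exists by lower semicontinuity.

Suppose that along a subsequence $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to w$. Since $\mathcal F_y(x_j)\le\|y\|^2$, we have $Aw=0$. If $G_iw\ne0$, then $\langle G_ix_j,G_iw\rangle\to+\infty$. So for large $j$ we have $\|G_i(x_j-w)\|\le\|G_ix_j\|$ for all $i$, and likewise $\|x_j-w\|<\|x_j\|$. Then $\mathcal F_y(x_j-w)\le\mathcal F_y(x_j)$, contrary to the choice of $x_j$. Thus $(x_j)$ is bounded. Since $\mathcal F_y(x_j)\to V(y)$, any cluster point is a global minimizer.

Next let $y'\in\mathbb R^q$ and $\varepsilon\ge0$. Evaluating $\mathcal F_{y'+\varepsilon Av}$ at a global minimizer of $\mathcal F_{y'}$ gives

$$V(y'+\varepsilon Av)\le V(y')+2\varepsilon h(v)+\varepsilon^2\|Av\|^2.$$

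Apply this $\nu$ times with $\varepsilon=\tau/\nu$, starting from $y$, and let $\nu\to\infty$. $\square$

*Proof of Lemma 3.3.* Let $\tau_\delta$ attain the minimum defining $W(\delta)$, and put $D=\delta-\tau_\delta$.

*Statement (i).* The hypothesis with $s=\tau_\delta$ reads $D^2/\kappa\le2hD$, so $D\le2\kappa h$. Given $s,t\ge0$, choose $\delta=s+t+2\kappa h$. Then $\tau_\delta\ge s+t$, and

$$\psi(s+t)\le W(\delta)\le\psi(s)+2ht+4\kappa h^2.$$

*Statement (ii).* If $D>\kappa h$, the hypothesis applies with $s=\tau_\delta$ and gives $(D-\kappa h)^2\le0$, which is impossible. So $D\le\kappa h$. Given $s,t\ge0$, choose $\delta=s+t+\kappa h$. Then $\tau_\delta\ge s+t$, and

$$\psi(s+t)\le W(\delta)\le\psi(s)+2ht+\kappa h^2.\qquad\square$$
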